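# The Complexity of Global Optimization for a Class of Losslessly Convexifiable Nonlinear Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*— Lossless convexification removes a lower bound on thrust, but nonlinear dynamics leave the relaxed problem nonconvex. We study how hard it is to solve that problem globally. We treat analytic systems in block triangular form, with fixed dimensions, fixed analytic and rank bounds, and an optimal trajectory in a fixed compact region of time and state. Suppose the thrust magnitude is constant on at most $K$ segments, whose levels and durations are optimized together with arbitrary steering. Then an instance of size $L$ can be solved globally, with cost and terminal errors $2^{-b}$, in $(L+K+b)^{O(K)}$ bit operations. No smallness or genericity is assumed. At constant mass, polynomial time holds with an unrestricted throttle for minimum time and, for fixed dynamics, for increasing strongly convex costs. For minimum fuel the unrestricted problem is NP-hard, already in three dimensions with an arbitrarily weak harmonic gravity field as input and a nonzero target velocity. Under the Exponential Time Hypothesis the exponent $O(K)$ cannot be replaced by $o(K)$.**

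## I. Introduction

This paper concerns optimal control problems in which the dynamics are nonlinear and the norm of the control lies between two positive bounds. The main example is powered descent to a moon or an asteroid, where gravity varies along the path and the engine has a minimum throttle setting. A second example is an aircraft with quadratic drag and a minimum commanded speed. We ask whether the global optimum can be computed in time polynomial in the *number of digits* requested, as convex programming leads one to expect for linear dynamics.

Lossless convexification of the thrust bound was developed in [2], [1], and a discrete-time theory for linear systems appears in [12]. Blackmore, Açıkmeşe and Carson [5] extended it to nonlinear dynamics. Their relaxed problem is still nonconvex, as the survey [13] stresses. They approximate it by a mixed integer linear program (MILP). To reach accuracy $\varepsilon$, the number of binary variables in that encoding grows as a power of $1/\varepsilon$, and the worst-case bound on the work is exponential in that number. Grid methods for kinodynamic planning take time polynomial in $1/\varepsilon$ [8]. Moment hierarchies converge globally [10], but their general rates are slow [9]. Sequential convex programming has only local guarantees [13].

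We obtain a running time polynomial in $\log(1/\varepsilon)$ for any fixed number of throttle segments (Theorem 1), and for two families of costs with an unrestricted throttle (Theorem 2). The systems are analytic and affine in the thrust vector. They extend the two-block form of [5, Corollary 1] to any number of blocks, so the restriction $2n_u\ge n_x$ is absent. The dimensions, the flight region, the horizon bound and the bounds on the dynamics are arbitrary but fixed. We then prove that, when the gravity field is part of the input, the dependence on the number of segments is unavoidable under standard complexity assumptions (Theorem 3). To our knowledge these bounds are new.

The obstacle to the upper bound is that the steering law is singular where the primer vector vanishes. With full actuation, extremals depend smoothly on the initial costate, which is exploited in [11]. With quadratic cost and unbounded controls, the value function is subanalytic if there are no singular minimizers [18]. With the control in a ball, however, the extremal flow need not be Lipschitz [3] and has logarithmic terms [6]. Those two papers resolve simple zeros by blow-up. We resolve zeros and near-zeros of every order, uniformly over all extremals. Our method also draws on Sussmann's bounds on the number of switchings [16], [17] and on Yomdin's use of logarithmically many analytic charts [20]. The lower bound uses the idea of Canny and Reif [7] of encoding a search problem in many routes of nearly equal cost.

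Section II proves the upper bounds and Section III the lower bound. Section IV applies the results to the two examples, and Section V discusses their limits.

## II. Global Solution

The state is $\xi=(\mu,x)$ with $x=(x_0,\dots,x_{k-1})$, and the dynamics $\dot\xi=f(\xi,u,\Gamma)$ have the form

$$
\begin{aligned}
\dot\mu&=c(\mu,\Gamma),\\
\dot x_0&=f_0(\xi,\Gamma)+B(\xi,\Gamma)u,\\
\dot x_i&=f_i(\mu,x_{i-1},\dots,x_{k-1},\Gamma),\qquad 1\le i<k.
\end{aligned}\tag{1}
$$

The blocks may have different dimensions. The first component of $\mu$ is time. The last is the accumulated cost $J$, whose rate $l$ is positive. Other components, such as mass, are optional. The functions in (1) are continuously differentiable on their open domain. The target $\mathcal F$ is a rational polyhedron that does not contain $x(0)$.

*Problem 1 (Nonconvex control constraints):*

$$
\min_{u,t_f}J(t_f)\quad\text{subject to (1),}\quad 0<\rho_1\le\Gamma\le\rho_2,\quad \|u\|=\Gamma,\quad \xi(0)=\xi_{\rm in},\quad x(t_f)\in\mathcal F .
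$$

*Problem 2 (The relaxation of [5]):* Problem 1 with $\|u\|=\Gamma$ replaced by $\|u\|\le\Gamma$.

Problems $1_K$ and $2_K$ add the requirement that $[0,t_f]$ split into at most $K$ intervals on which $\Gamma$ is constant. The levels and breakpoints are decision variables, and $u$ remains an arbitrary measurable function.

Fix the dimensions, positive rationals $\rho_1,\rho_2,\gamma$, and a finite union $X$ of compact rational boxes in $\xi$-space. Since time is a coordinate, $X$ also bounds the horizon. In this section $C$, $O(\cdot)$ and $\asymp$ refer to constants that depend only on these fixed data.

*Condition 1:* On $X\times[\rho_1,\rho_2]$, each matrix $M$ among $B$ and $\partial f_i/\partial x_{i-1}$, $1\le i<k$, satisfies $\|M^Tv\|\ge\gamma\|v\|$ for all $v$.

*Condition 2:* The functions $c,f_i,B$ are holomorphic and bounded by $1/\gamma$ on the complex $\gamma$-neighborhood of $X\times[\rho_1,\rho_2]$. The input has $L$ bits and specifies these functions, $\mathcal F$, and the rational point $\xi_{\rm in}$. The functions can be evaluated in that neighborhood in time polynomial in $L$, the length of the argument and the number of bits requested.

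*Condition 3:* The relaxed problem under consideration has an optimal solution whose trajectory lies in $X$.

An *$\varepsilon$-solution* of Problem 1 or $1_K$ is a control that meets the control constraints exactly, and whose trajectory under (1) ends within $\varepsilon$ of $\mathcal F$ and costs at most $\varepsilon$ more than the optimum. Its cost must also be reported to within $\varepsilon$. Our controls are specified by finitely many real algebraic initial values for an explicit differential equation.

### A. Structure of the costate

The first lemma shows that the primer vector behaves like a monomial on each of boundedly many intervals, however close it comes to zero.

*Lemma 1:* Let $y_0,\dots,y_{k-1}$ be Lipschitz vector functions on a compact interval of length $O(1)$ that never vanish together. Put $y_k=0$, and suppose that

$$
\|\dot y_i-y_{i+1}\|\le C\sum_{h\le i}\|y_h\|\quad\text{a.e.},\qquad 0\le i<k. \tag{2}
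$$

Then the interval splits into $O(1)$ pieces of the form $\{t_0+\kappa s: s_1\le s\le s_2\}$, where $\kappa=\pm1$ and $0\le s_1<s_2\le R\le1$. Each piece has its own $t_0,\kappa,R$, an amplitude $a>0$ and an order $j\in\{0,\dots,k-1\}$, such that on the piece

$$
\|y_0\|\asymp a\omega_0,\qquad \|y_i\|=O(a\omega_i),\qquad
\omega_i\triangleq\begin{cases}s^{j-i},&i\le j,\\ R^{j-i},&i\ge j.\end{cases} \tag{3}
$$

In particular, $y_0$ has $O(1)$ zeros.

*Proof:* For $0<s\le1$ let $M(t,s)=\max_i s^i\|y_i(t)\|$. By (2), $|\partial_tM|\le(1/s+C)M$. Hence

$$
M(t,s)\asymp M(t_0,s)\qquad\text{if }|t-t_0|\le s. \tag{4}
$$

Repeated integration of (2), together with (4), gives

$$
y_0(t)=\sum_i y_i(t_0)\frac{(t-t_0)^i}{i!}+O\big(sM(t_0,s)\big),\qquad s=|t-t_0|. \tag{5}
$$

Say that an interval $I$ has *type $j$ at scale $R$* if $|I|\le R\le1$ and

$$
M(t,R)\le C_j\max_{h\le j}R^h\|y_h(t)\|\qquad\text{for all }t\in I. \tag{6}
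$$

Inequality (6) remains true when $R$ is decreased. Every interval of length at most one has type $k-1$ at scale one, with $C_{k-1}=1$. It suffices to show that an interval of type $j$ splits into $O(1)$ pieces satisfying (3) and $O(1)$ intervals of type $j-1$.

If $j=0$, let $t_0$ be the left endpoint and $a=\|y_0(t_0)\|$. Then (4) and (6) give (3) on all of $I$.

If $j\ge1$, subdivide so that $|I|\le R/\Lambda$, where $\Lambda$ is a large constant. Define

$$
\sigma(t)=\max_{h<j}\big(\|y_h(t)\|/\|y_j(t)\|\big)^{1/(j-h)},
$$

with $\sigma=\infty$ where $y_j=0$. By (6), $y_0,\dots,y_j$ never vanish together, so $\sigma$ is continuous into $[0,\infty]$. Let it attain its minimum $\sigma_0$ on $I$ at $t_0$. Put

$$
I'=\{t\in I:|t-t_0|\le\Lambda\sigma_0\},\qquad R'=\min(R,2\Lambda\sigma_0).
$$

If $\sigma_0=0$, then $I'$ is a point. Otherwise $\sigma\ge R'/(2\Lambda)$ on $I'$, so

$$
(R')^j\|y_j\|\le(2\Lambda)^j\max_{h<j}(R')^h\|y_h\|.
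$$

Thus $I'$ has type $j-1$ at scale $R'$, with $C_{j-1}=(2\Lambda)^jC_j$.

At most two intervals remain. On them $s=|t-t_0|$ satisfies $\Lambda\sigma_0\le s\le R/\Lambda$. Set $a=\|y_j(t_0)\|>0$. For $i<j$ we have $\|y_i(t_0)\|\le a\sigma_0^{j-i}$, and (6) then gives $M(t_0,R)\le C_jaR^j$. Therefore

$$
s^i\|y_i(t_0)\|\le C_j\,as^j/\Lambda\qquad\text{for every }i\ne j.
$$

By (5), $\|y_0(t)\|\ge as^j(1/j!-C/\Lambda)$, with $C$ independent of $\Lambda$. A large $\Lambda$ gives the lower bound in (3). The upper bounds follow from (4), at scale $s$ for $i\le j$ and at scale $R$ for $i\ge j$. ■

Call a trajectory of Problem 2 *extremal* if $u$ maximizes $\lambda_0^TBu$ over $\|u\|\le\Gamma$ a.e., for some nonzero solution $\lambda=(\lambda_0,\dots,\lambda_{k-1})$ of

$$
\dot\lambda_i=-\sum_{h\le i+1}A_{ih}\lambda_h,\qquad A_{ih}\triangleq(\partial\dot x_h/\partial x_i)^T. \tag{7}
$$

Terms with $h=k$ are absent. Consider an extremal in $X$ on an interval where $\Gamma$ is constant. There the matrices $A_{i,i+1}$ are Lipschitz in time, because they do not involve $u$. By Condition 1, the functions

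$$
y_0=\lambda_0,\qquad y_i=(-1)^iA_{01}A_{12}\cdots A_{i-1,i}\lambda_i
$$

satisfy $\|y_i\|\asymp\|\lambda_i\|$ and (2). So (3) holds with $\lambda_i$ in place of $y_i$. In particular $B^T\lambda_0$ has finitely many zeros, and $\|u\|=\Gamma$ a.e.

### B. Removing the singularity

On one piece, put $p_i=\lambda_i/(a\omega_i)$ and $s=Re^\tau$, so that $\tau\le0$. Then

$$
\begin{aligned}
u&=\Gamma B^Tp_0/\|B^Tp_0\|,\\
d\xi/d\tau&=\kappa Re^\tau f(\xi,u,\Gamma),\\
dp_i/d\tau&=-\max(j-i,0)\,p_i-\kappa\sum_{h\le i+1}\frac{s\omega_h}{\omega_i}A_{ih}p_h .
\end{aligned}\tag{8}
$$

The ratio $s\omega_h/\omega_i$ equals one if $h=i+1\le j$. In every other case it is $e^\tau$ times a monomial in $R$ and $e^\tau$ with nonnegative exponents. Regard $\Gamma$ and $R$ as constant states and let $w=(\xi,\Gamma,R,p)$. Then (8) reads

$$
dw/d\tau=W_0(w)+e^\tau W_1(e^\tau,w), \tag{9}
$$

where the only nonzero components of $W_0$ are those of $p_i$ with $i<j$, namely

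$$
-(j-i)p_i-\kappa A_{i,i+1}(\xi,\Gamma)p_{i+1}.
$$

By (3), there is a constant $C_0$ such that $w$ stays in the compact set

$$
\mathcal W=\{\xi\in X,\ \rho_1\le\Gamma\le\rho_2,\ 0\le R\le1,\ \|p\|\le C_0,\ \|p_0\|\ge1/C_0\}.
$$

Write $\mathcal W_\nu$ for its complex $\nu$-neighborhood. On $\mathcal W$ the quantity $p_0^TBB^Tp_0$ is bounded away from zero. Hence, for some constant $\nu\le\gamma/2$, the maps $W_0,W_1$ are holomorphic, with bounded values and first derivatives, for $w\in\mathcal W_\nu$ and $|e^\tau|<2$.

The price of this regularity is that the $\tau$-interval can be arbitrarily long. The next lemma shows that sensitivity to the initial value nevertheless stays bounded.

*Lemma 2:* Let $w$ solve (9) on $[\tau_1,\tau_2]\subset(-\infty,0]$ and stay in $\mathcal W_{\nu/2}$. Let $\tilde w$ be a complex solution whose distance from $w$ at $\tau_1$ is at most a sufficiently small constant. Then $\tilde w$ exists on $[\tau_1,\tau_2]$, and $\Delta=\tilde w-w$ satisfies $\|\Delta(\tau)\|\le C\|\Delta(\tau_1)\|$. The constants do not depend on $\tau_1,\tau_2$.

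*Proof:* As long as $\|\Delta\|<\nu/2$, define the nondecreasing function

$$
Q(\tau)=\|\Delta(\tau_1)\|+\int_{\tau_1}^\tau e^{\tau'}\|\Delta(\tau')\|\,d\tau'.
$$

Every component of $\Delta$, other than $\Delta p_i$ with $i<j$, is $O(Q)$ by (9). For $i<j$,

$$
\frac{d\Delta p_i}{d\tau}=-(j-i)\Delta p_i+O\big(\|\Delta p_{i+1}\|+Q\big)+O\big(e^\tau\|\Delta\|\big).
$$

Since $j-i\ge1$, variation of constants gives $\Delta p_i=O(Q)$ successively for $i=j-1,\dots,0$. Thus $dQ/d\tau\le Ce^\tau Q$, and so $Q\le e^C\|\Delta(\tau_1)\|$. For a small initial distance, $\|\Delta\|$ never reaches $\nu/2$. ■

An *arc* is a real solution of (9) on an interval $[\tau_1,\tau_2]\subset(-\infty,0]$, with $0\le R\le1$ and $\rho_1\le\Gamma\le\rho_2$. Its *data* are $(\tau_1,\tau_2,w(\tau_1))$ and its *label* is $(j,\kappa)$. Every arc gives a trajectory of (1) with $\|u\|=\Gamma$ and duration $R(e^{\tau_2}-e^{\tau_1})$. It runs from $\xi(\tau_1)$ to $\xi(\tau_2)$ if $\kappa=1$, and the other way if $\kappa=-1$.

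*Lemma 3:* Given an integer $N\ge1$, one can compute in time polynomial in $L+N$ a list of $O(N^2)$ labeled cubes in data space, each with a rational polynomial map of degree $O(N)$, such that:

1. All data in a cube that satisfy the inequalities above define an arc in $\mathcal W_{\nu/2}$, and the polynomial gives $w(\tau_2)$ to within $e^{-N}$.
2. Every arc in $\mathcal W$ with $\tau_1\ge-N$ has its data in a cube with its label.

The proof is in the Appendix.

### C. Main result

We use the following results of [4]. Given $s$ polynomial inequalities of degree at most $D\ge2$ in $v$ real variables, with $\ell$-bit integer coefficients, one can decide feasibility and find a real algebraic solution in $(sD)^{O(v)}\ell^{O(1)}$ bit operations. Quantifier elimination takes polynomial time when the total number of variables is fixed.

*Theorem 1:* Assume Conditions 1 and 2, and Condition 3 for Problem $2_K$. Then the solution in Condition 3 is optimal for Problem $1_K$, and a $2^{-b}$-solution of Problem $1_K$ can be computed in $(L+K+b)^{O(K)}$ bit operations.

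*Proof:* Take the solution in Condition 3 and freeze $\Gamma(\cdot)$, continuing it past $t_f$ by its last value. This determines $\mu(\cdot)$, and $J$ is strictly increasing. Hence $u$ reaches $x(t_f)$ in minimum time among controls with $\|u\|\le\Gamma$. By the maximum principle for minimum time [19], the trajectory is extremal. Section II-A gives $\|u\|=\Gamma$ a.e., which proves the first claim.

Let $\eta=e^{-N}$. Choose a sequence of $S\le CK$ cubes from Lemma 3 and divide it into at most $K$ consecutive groups. The unknowns are the data of one arc in each cube and a point $x_f\in\mathcal F$. Require a common value of $\Gamma$ within each group. Using the polynomials in place of $w(\tau_2)$, also require that the following pairs be within $C_1\eta$ of each other:

- $\xi_{\rm in}$ and the start of the first arc;
- the end of each arc and the start of the next;
- the $x$-part of the end of the last arc and $x_f$.

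Minimize the final cost coordinate to within $\eta$ by bisection, and keep the best result over all sequences and groupings.

There are $(2N)^{O(K)}$ choices. Each gives $O(K+L)$ inequalities of degree $O(N)$ in $O(K)$ variables. The total work is $(L+K+N)^{O(K)}$.

Every solution of these inequalities yields a valid control. Concatenating the controls of its arcs gives $\|u\|=\Gamma\in[\rho_1,\rho_2]$ with at most $K$ segments. The arcs solve (1) exactly, with jumps of size $O(\eta)$ between them. Since time is a state coordinate, their total duration is $O(1+S\eta)$. When $S\eta$ is small, Gronwall's inequality shows that the true trajectory from $\xi_{\rm in}$ exists and stays within $O(S\eta)$ of the arcs. Its terminal error and the error in its reported cost are therefore $O(K\eta)$.

Conversely, the optimal trajectory yields a solution of the inequalities. It splits into $O(K)$ pieces, each given by a solution of (9) in $\mathcal W$. Delete from each piece the part with $\tau<-N$, which lasts at most $\eta$. If nothing remains, use an arc of zero duration at a point of the piece. By Lemma 3 these arcs have their data in listed cubes. For a suitable constant $C_1$ they satisfy all the inequalities, with objective within $O(\eta)$ of the optimal cost.

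Taking $N=O(b+\log K)$ large enough completes the proof. ■

Condition 3 served only to supply an extremal in $X$. Without it, any returned control still meets the control constraints and the terminal tolerance. Its cost exceeds that of any feasible $K$-segment extremal in $X$ by at most $2^{-b}$.

For some costs the throttle needs no restriction.

*Theorem 2:* Assume Conditions 1 and 2, and Condition 3 for Problem 2. Suppose that $\mu=(t,J)$, that $l=l(\Gamma)$, and that $f_i$ and $B$ do not depend on $\Gamma$ or $J$. Then a $2^{-b}$-solution of Problem 1 can be computed in time polynomial in $L+b$ in each of these cases:

1. $l\equiv1$.
2. $l'>0$ and $l''>0$ on $[\rho_1,\rho_2]$, and the dynamics and $l$ are fixed, so that only $\xi_{\rm in}$, $\mathcal F$ and $b$ vary.

*Proof:* In case 1, replacing $\Gamma$ by $\rho_2$ in Problem 2 changes neither the trajectory nor the cost. Theorem 1 applies with $K=1$.

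In case 2, constants may depend on the fixed system. The maximum principle gives $\alpha\ge0$ and a solution of (7), not both zero, such that $(u,\Gamma)$ maximizes $\lambda_0^TBu-\alpha l(\Gamma)$. As in [5], the Hamiltonian vanishes at $t_f$ and $l>0$, so $\lambda\ne0$. The matrices $A_{i,i+1}$ are now Lipschitz on all of $[0,t_f]$. Lemma 1 therefore applies to the whole interval, and $\|u\|=\Gamma$ a.e.

If $\alpha=0$, then $\Gamma=\rho_2$. Otherwise normalize $\alpha=1$ and put $q=\|B^T\lambda_0\|$ and $\psi=(l')^{-1}$. Then $\Gamma=\rho_1$ for $q\le l'(\rho_1)$, $\Gamma=\rho_2$ for $q\ge l'(\rho_2)$, and $\Gamma=\psi(q)$ in between. We show that $[0,t_f]$ splits into $O(1)$ intervals, each governed by one of these three formulas.

On a piece, $q\asymp as^j$. So $\Gamma$ is constant on either side of a subinterval $I$ on which $as^j\asymp1$. If $j\ge1$, then $s$ varies by a bounded factor on $I$, and we let $R'$ be its maximum there. If $j=0$, let $R'=R$. In both cases $|I|\le R'$, and by (3) the variables $p_i=(R')^i\lambda_i$ satisfy $\|p\|=O(1)$ and $\|p_0\|\asymp1$. In the time $t/R'$, the vector $v=(t,x,R',p)$ thus solves

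$$
v'=V_0(v)+\Gamma V_1(v)
$$

for at most unit time in a fixed compact set, with $V_0$ and $V_1$ analytic.

Near a point where $q=l'(\rho_1)$, this vector field is $V+\max(\varphi,0)V_1$, where $V=V_0+\rho_1V_1$ and $\varphi=\psi(q)-\rho_1$. Let $\varphi_i$ be the $i$th Lie derivative of $\varphi$ along $V$. The ring of analytic germs is Noetherian, so on some neighborhood $\varphi_n=\sum_{i<n}e_i\varphi_i$ for some $n\ge1$ and bounded analytic $e_i$. Along a solution in that neighborhood,

$$
\varphi_i'=\varphi_{i+1}+O(|\varphi_0|).
$$

Hence $\varphi_0,\dots,\varphi_{n-1}$ satisfy (2). By Gronwall's inequality they either vanish identically or never vanish together. In the second case Lemma 1 shows that $\varphi$ has $O(1)$ zeros. The threshold $l'(\rho_2)$ is treated in the same way, and near any other point a single formula holds. Finitely many neighborhoods cover the compact set and $v$ has bounded speed, so the claim follows.

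The intervals of constant throttle are covered by Lemma 3 as before. The others solve the analytic equation with $\Gamma=\psi(q)$, with $J$ adjoined, for at most unit time in a compact set. For this equation the construction in the Appendix gives $O(1)$ further cubes. It approximates the end state to within $\eta$, and also $\Gamma$ as a piecewise polynomial function of the data and time, with $O(1)$ pieces.

Add these cubes to the search in Theorem 1, with the constraint that the approximation to $\Gamma$ lie in $[\rho_1-\eta,\rho_2+\eta]$ at all times. The resulting formulas have $O(1)$ variables, including the quantified ones, so they are solved in polynomial time. Finally, clip $\Gamma$ to $[\rho_1,\rho_2]$ and keep the thrust direction. This changes the trajectory and the cost by $O(\eta)$. ■

## III. Hardness of Minimum Fuel

We now show that the dependence on $K$ cannot be removed. It suffices to take the landing problem of [5] with constant mass and no drag. In this section $\mathbf r=(x,y,z)\in\mathbb R^3$, and auxiliary symbols are defined afresh.

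*Problem 3 (Minimum fuel in a harmonic field):* Given a rational polynomial $U$ with $\nabla^2U=0$, and rational initial and final positions and velocities,

$$
\min_{u,t_f}J=\int_0^{t_f}\|u\|\,dt\quad\text{subject to}\quad\ddot{\mathbf r}=\nabla U(\mathbf r)+u,\quad\tfrac12\le\|u\|\le4 .
$$

We reduce from Subset Sum: given positive integers $a_0,\dots,a_n$ of total length $P$, decide whether $\sum_{j\in S}a_j=a_0$ for some $S\subseteq\{1,\dots,n\}$. The field will offer one route of nearly minimal fuel for each $S$, and will push the vehicle sideways in proportion to the corresponding sum.

*Routes.* Put $h=1/(4n+8)$, $c_j=(4j+2)h$ and $I_j=[c_j-h,c_j+h]$. Let $\mathcal Q$ consist of $2n+2$ parabolas:

- the *base* $x^2$;
- the *ramps* $x^2+\frac12(x-4hj)^2$, for $1\le j\le n+1$;
- the *caps* $q_j(x)=x^2+h^2-\frac12(x-c_j)^2$, for $1\le j\le n$.

Cap $j$ is tangent to ramps $j$ and $j+1$ at the ends of $I_j$. Define $z_S$ to follow the base, except that for each $j\in S$ it follows ramp $j$, cap $j$ and ramp $j+1$ across $[4hj,4h(j+1)]$. Then $z_S$ is continuously differentiable, and $z_S''\in\{1,2,3\}$ has at most $4|S|+1$ constant segments.

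For $q\in\mathcal Q$ with $q\ne q_j$,

$$
|q-q_j|+|q'-q_j'|\ge\min\{h^2/2,\ 2\operatorname{dist}(x,\partial I_j)\}. \tag{10}
$$

To see this, put $v=x-c_j$. For the base, $q-q_j=v^2/2-h^2$. For another cap, $|q'-q_j'|\ge4h$. For a ramp, $q-q_j=(v-e/2)^2+e^2/4-h^2$ with $e\in\{\pm2h,\pm6h,\dots\}$. Each case gives (10).

*The field.* Define the polynomials

$$
D(x,z)=\prod_{q\in\mathcal Q}(z-q(x)),\qquad D_j=\frac{D}{z-q_j(x)},\qquad Z_j(x)=D_j(x,q_j(x)).
$$

Since $Z_j\not\equiv0$, the Gram matrix of $1$ and $1-x$ for the weight $Z_j^4$ on $I_j$ is invertible. So there is a rational affine function $\ell_j$ with

$$
\int_{I_j}\ell_jZ_j^4\,dx=0,\qquad\int_{I_j}(1-x)\ell_jZ_j^4\,dx=a_j .
$$

Set

$$
F=\sum_j\ell_jZ_j\big(3Z_jD_j^2-2D_j^3\big),\qquad G=-\int_{x^2}^zD(x,\zeta)^2\,d\zeta .
$$

Then $F=\ell_jZ_j^4$ on cap $j$, and $F=0$ on the base and the ramps. Hence

$$
\int_0^1F(t,z_S(t))\,dt=0,\qquad\int_0^1(1-t)F(t,z_S(t))\,dt=\sum_{j\in S}a_j. \tag{11}
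$$

Moreover, $F_z=6\sum_j\ell_jZ_jD_j(Z_j-D_j)\partial_zD_j$ is divisible by $D$, because $z-q_j$ divides $Z_j-D_j$. The finite sum

$$
V=\sum_{i\ge0}(-1)^i(\partial_x^2+\partial_z^2)^i\left(\frac{y^{2i}}{(2i)!}G+\frac{y^{2i+1}}{(2i+1)!}F\right)
$$

is harmonic and can be computed in time polynomial in $P$. We take $U=\delta V$ and

$$
\mathbf r(0)=0,\quad\dot{\mathbf r}(0)=(1,0,0),\quad\mathbf r(t_f)=(1,\delta a_0,1),\quad\dot{\mathbf r}(t_f)=(1,0,2).
$$

Below, $O^*(\cdot)$ hides factors at most $2^{\operatorname{poly}(P)}$ that are independent of $\delta$. We choose $\delta=2^{-P^c}$ with a sufficiently large absolute integer $c$. Any smaller $\delta$ also works. In particular, $\|\nabla U\|\le1$ on the complex ball of radius 200. A trajectory of cost at most 3 then has $t_f\le6$ and $\|\mathbf r\|,\|\dot{\mathbf r}\|<100$. In that region

$$
V_z=-D^2+O^*(|yD|+y^2),\qquad V_y=F+O^*(|y|). \tag{12}
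$$

Integrating the equation for $z$ gives

$$
J=\dot z(t_f)+\int_0^{t_f}(\|u\|-u_z)\,dt-\delta\int_0^{t_f}V_z\,dt. \tag{13}
$$

*Lemma 4:* For each nonempty $S$ there is a feasible control with at most $4|S|+1$ throttle segments and $J<3$. If $\sum_{j\in S}a_j=a_0$, it has $J=2+O^*(\delta^3)$.

*Proof:* For small $\beta\in\mathbb R^6$, let $\Gamma$ be $z_S''$ increased by $\beta_1$ on its first segment and by $\beta_2$ on its last. Let $u/\Gamma$ be the unit vector with first two components $\beta_3$ and $\beta_4+\beta_5t$ and positive third component. End the last segment at $t_f=1+\beta_6$.

Let $E(\beta,\delta)$ be the final state minus the target. At $(0,0)$ the path is $(t,0,z_S(t))$ and $E=0$. For $\|\beta\|\le h$ and $\delta$ between zero and its chosen value, the first and second derivatives of $E$ are $O^*(1)$.

The Jacobian $\partial_\beta E(0,0)$ is block triangular. Its $\dot x$ and $x$ rows are $2\beta_3$ and $\beta_3+\beta_6$. Its $\dot y$ and $y$ rows are the integrals of $z_S''(\beta_4+\beta_5t)$ against $1$ and $1-t$. In its $\dot z$ and $z$ rows, the coefficients of $\beta_1,\beta_2$ are the integrals of $1$ and $1-t$ over two disjoint intervals of length at least $4h$. So the Jacobian has an inverse of norm $O^*(1)$. The contraction proof of the implicit function theorem gives a zero of $E$ with

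$$
\beta=-\delta\,[\partial_\beta E(0,0)]^{-1}\partial_\delta E(0,0)+O^*(\delta^2).
$$

This control has $J=2+O^*(\delta)<3$.

Suppose now that the sum equals $a_0$. By (11), the $\dot y$ and $y$ entries of $\partial_\delta E(0,0)$ vanish. Its $\dot x$ entry is $\int_0^1G_x(t,z_S)\,dt$. Since $G_z=0$ on the route, this equals $G(1,1)-G(0,0)=0$. Hence $\beta_3,\beta_4,\beta_5=O^*(\delta^2)$, and $\|u\|-u_z=O^*(\delta^4)$. The path is within $O^*(\delta)$ of the route, so $V_z=O^*(\delta^2)$ by (12). Now apply (13). ■

*Lemma 5:* If a measurable control with $\frac12\le\|u\|\le4$ ends within $\delta^3$ of the target and has $J\le2+\delta^2/10$, then the Subset Sum instance has a solution.

*Proof:* Let $u_\perp=(u_x,u_y)$. We have $\|u\|-u_z\ge\|u_\perp\|^2/8$ and $\sup|y|=O^*(\delta+\|u_\perp\|_{L^2})$. By (12), $-V_z\ge D^2/2-O^*(y^2)$. Thus (13) gives

$$
\big(\tfrac18-O^*(\delta)\big)\|u_\perp\|_{L^2}^2+\frac\delta2\int_0^{t_f}D^2\,dt\le\frac{\delta^2}{10}+O^*(\delta^3).
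$$

Hence $\|u_\perp\|_{L^2}\le\delta$ and $\int D^2\le\delta$. It follows that $x(t)-t$, $y(t)$ and $t_f-1$ are all $O^*(\delta)$.

Along the path $D$ has Lipschitz constant $O^*(1)$, so $D(t,z(t))=O^*(\delta^{1/3})$ uniformly. Put $\theta=\delta^{1/(12n+12)}$. Since $D$ has $2n+2$ factors, at every time $z(t)$ is within $O^*(\theta^2)$ of $q(t)$ for some $q\in\mathcal Q$.

Given $t$, take $2n+3$ equally spaced times spanning an interval of length $\theta$ that contains $t$. Two of them correspond to the same $q$. The mean value theorem and $|\ddot z|\le5$ then give

$$
d_q(t)\triangleq|z(t)-q(t)|+|\dot z(t)-q'(t)|\le\theta_1,
$$

where $\theta_1=O^*(\theta)$ does not depend on $t$. By the choice of $\delta$, we have $4\theta_1<h^2/2$.

Fix $j$ and remove the times within $2\theta_1$ of $\partial I_j$. On the three remaining intervals, (10) shows that either $d_{q_j}\le\theta_1$ or $d_{q_j}\ge3\theta_1$. By continuity, one alternative holds throughout each interval. At times $0$ and $t_f$ the path agrees with the base in value and slope up to $O^*(\delta)$, so the second alternative holds on the two outer intervals. Let $S$ be the set of $j$ for which the first holds on the middle interval.

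Outside the removed times, the path is close to cap $j$ exactly when $j\in S$ and $t\in I_j$. At all other such times it is close to the base or a ramp. Hence $V_y=F(t,z_S(t))+O^*(\theta)$ except on a set of measure $O^*(\theta)$. By (11),

$$
y(t_f)=\delta\sum_{j\in S}a_j+O^*(\delta\theta)+\int_0^{t_f}(t_f-t)u_y\,dt .
$$

The last term has modulus at most $\delta\sqrt{t_f^3/3}<0.6\,\delta$. Therefore $|a_0-\sum_{j\in S}a_j|\le0.6+O^*(\theta)<1$, and the two integers are equal. ■

The Exponential Time Hypothesis (ETH) states that 3-SAT with $v$ variables requires time $2^{\Omega(v)}$. Pătraşcu and Williams [15] showed that, under ETH, one cannot decide in time $n^{o(m)}$ whether $m$ of $n$ given integers sum to zero. This holds even for $m<n^{0.99}$ and integers of $O(m\log n)$ bits.

*Theorem 3:* Computing a $2^{-b}$-solution of Problem 3, or its optimal cost to within $2^{-b}$, is NP-hard when $b$ is given in unary. Under ETH, the version with at most $K$ throttle segments cannot be solved in time $(L+K+b)^{o(K)}$. Both statements hold for instances that satisfy Conditions 1–3 with one fixed choice of $X$ and $\gamma$.

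*Proof:* The instances above satisfy Conditions 1 and 2 with $\xi=(t,J,\dot{\mathbf r},\mathbf r)$, $X=[-100,100]^8$ and $\gamma=10^{-3}$. By Lemma 4 they are feasible at cost below 3, with an unrestricted throttle or with any $K\ge5$. Minimizing sequences of the relaxed problems may therefore be taken in $X$. Along a subsequence, the final times converge, $(u,\Gamma)$ converges weakly, and in Problem $2_K$ the levels and breakpoints converge. The dynamics are affine in $(u,\Gamma)$ and the pointwise constraints are convex, so the limit is optimal. This gives Condition 3.

Take $2^{-b}=\delta^3$, so that $L$ and $b$ are polynomial in $P$. If a subset with sum $a_0$ exists, Lemma 4 shows that the reported cost is below $2+\delta^2/20$. Otherwise Lemma 5 shows that it is above this value. This proves NP-hardness.

For the second statement, let $e_1,\dots,e_n$ be the integers in the problem of [15]. Put $M=1+\sum_j|e_j|$, $a_j=M+e_j$ and $a_0=mM$. A subset has sum $a_0$ exactly when it has $m$ elements and the corresponding $e_j$ sum to zero. The same test therefore decides that problem with $K=4m+1$. Since $L+K+b=n^{O(1)}$, an exponent $o(K)$ would contradict ETH. ■

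## IV. Practical Examples

### A. Landing with nonlinear gravity and variable mass

The landing model of [5] is

$$
\ddot{\mathbf r}=g(\mathbf r)-C_D\|\dot{\mathbf r}\|\dot{\mathbf r}+u/m,\qquad\dot m=-\beta\Gamma,\qquad\dot J=\Gamma .
$$

It has the form (1) with $\mu=(t,m,J)$, $x_0=\dot{\mathbf r}$ and $x_1=\mathbf r$. Here $B=I/m$ and $\partial f_1/\partial x_0=I$, so Condition 1 holds if the mass is positive on $X$.

Let $g$ be generated by a list of point masses, with a fixed bound on their total mass and a fixed minimum distance from the flight region. The gravity term then satisfies Condition 2 with the same $\gamma$, however long the list is. If $C_D\ne0$, the region $X$ must exclude zero airspeed, where the drag term is not analytic. In vacuum a landing at rest is allowed.

Under Condition 3, Theorem 1 with $K=3$ finds the best three-segment descent in polynomial time. This class contains every max-min-max throttle program.

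### B. Velocity-controlled aircraft

The aircraft model of [5] is

$$
\ddot{\mathbf r}=k_v(u-\dot{\mathbf r})-C_D\|\dot{\mathbf r}\|\dot{\mathbf r},
$$

where $u$ is the commanded velocity and $k_v>0$. Conditions 1 and 2 hold on compact regions that exclude zero airspeed. Under Condition 3, Theorem 2 solves Problem 1 in polynomial time for minimum time and for costs such as $l(\Gamma)=1+\Gamma^2$. Passing the command through a first-order filter adds a third block to (1). The conclusion is unchanged, although now $n_x=3n_u$.

## V. Discussion

Theorems 1 and 3 separate the roles of steering and throttle. Within the fixed bounds of Section II, nonlinear dynamics and arbitrary steering are compatible with polynomial time. The choice of a throttle program can encode an NP-hard problem even in a weak field, and even though the convexification is lossless.

The upper bounds are complexity results, and we have not implemented them. Their exponents depend on the dimensions, the horizon and the bounds on the dynamics, and they are likely to be large. They do not treat active state constraints or pointing constraints.

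The lower bound uses exponentially fine accuracy, so it does not exclude algorithms polynomial in $1/\varepsilon$. It also uses a nonzero target velocity and a field that varies with the instance. It does not decide the complexity of unrestricted minimum-fuel flight in one fixed field, such as the inverse-square field.

## VI. Conclusion

For analytic triangular systems with fixed dimensions and bounds, and an optimum in a fixed compact region, the problem with $K$ throttle segments can be solved globally to $b$ bits in time $(L+K+b)^{O(K)}$. Under ETH the linear growth of this exponent is optimal, already for harmonic gravity in three dimensions. With an unrestricted throttle, the constant-mass problems of Theorem 2 remain solvable in polynomial time, while minimum fuel is NP-hard when the field is part of the input.

## Appendix

*Proof of Lemma 3:* For each label, cover the data with $-N\le\tau_1\le\tau_2\le0$ and $w(\tau_1)\in\mathcal W$ by cubes centered on a grid of small constant mesh $\nu_1$, with $1/\nu_1$ an integer. Rounding is monotone, so the centers may be taken to satisfy $\tau_1\le\tau_2\le0$. There are $O(N^2)$ cubes.

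Integrate (9) numerically from each center. Keep the cube if the solution stays in $\mathcal W_{\nu/4}$, and discard it if the solution leaves $\mathcal W_{\nu/3}$. Either decision is allowed in between, so a test of constant accuracy on a constant time mesh suffices.

Consider a kept center. By Lemma 2 its initial value may be moved in a complex ball of constant radius. By local existence in complex time, the same is true of $\tau_1$ and $\tau_2$. Hence $w(\tau_2)$ is a bounded holomorphic function of the data on a polydisc whose radius is a constant independent of $N$ and $\nu_1$. For small $\nu_1$, the cube lies in the polydisc of half that radius and its arcs stay in $\mathcal W_{\nu/2}$. By Cauchy's estimates, a Taylor polynomial of degree $O(N)$ has error at most $e^{-N}/2$ on the cube. Rounding its coefficients to $O(N)$ bits proves part 1.

Given an arc in $\mathcal W$ with $\tau_1\ge-N$, Lemma 2 and the bound on the vector field show that the solution from the nearest center stays within $O(\nu_1)$ of $\mathcal W$. For small $\nu_1$ that cube is kept. This proves part 2.

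It remains to bound the work. We use the standard Taylor method for analytic equations [14]. The solutions stay a constant distance inside a domain on which (9) is holomorphic and bounded. So $O(N)$ steps of constant length suffice, and errors are amplified by at most $e^{O(N)}$ in total. Order and working precision $O(N)$ therefore give any prescribed accuracy $e^{-CN}$. The Taylor coefficients of the vector field, and then those of the map from data to $w(\tau_2)$, are found by discretizing Cauchy's integral with $O(N)$ nodes per variable. The number of variables is fixed, so by Condition 2 the work is polynomial in $L+N$. ■

## References

[1] B. Açıkmeşe and L. Blackmore. Lossless convexification of a class of optimal control problems with non-convex control constraints. *Automatica*, 47(2), 2011.

[2] B. Açıkmeşe and S. R. Ploen. Convex programming approach to powered descent guidance for Mars landing. *Journal of Guidance, Control, and Dynamics*, 30(5), 2007.

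[3] A. A. Agrachev and C. Biolo. Switching in time-optimal problem with control in a ball. *SIAM Journal on Control and Optimization*, 56, 2018. arXiv:1610.06755.

[4] S. Basu, R. Pollack, and M.-F. Roy. On the combinatorial and algebraic complexity of quantifier elimination. *Journal of the ACM*, 43(6), 1996.

[5] L. Blackmore, B. Açıkmeşe, and J. M. Carson III. Lossless convexification of control constraints for a class of nonlinear optimal control problems. In *Proc. American Control Conference*, 2012.

[6] J.-B. Caillau, J. Féjoz, M. Orieux, and R. Roussarie. On singularities of minimum time control-affine systems. *SIAM Journal on Control and Optimization*, 60, 2022.

[7] J. Canny and J. Reif. New lower bound techniques for robot motion planning problems. In *Proc. IEEE Symposium on Foundations of Computer Science*, 1987.

[8] B. Donald, P. Xavier, J. Canny, and J. Reif. Kinodynamic motion planning. *Journal of the ACM*, 40(5), 1993.

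[9] M. Korda, D. Henrion, and C. N. Jones. Convergence rates of moment-sum-of-squares hierarchies for optimal control problems. *Systems & Control Letters*, 100, 2017. arXiv:1609.02762.

[10] J. B. Lasserre, D. Henrion, C. Prieur, and E. Trélat. Nonlinear optimal control via occupation measures and LMI-relaxations. *SIAM Journal on Control and Optimization*, 47(4), 2008.

[11] T. Lew, R. Bonalli, and M. Pavone. Convex hulls of reachable sets. arXiv:2303.17674.

[12] D. Luo, K. Echigo, and B. Açıkmeşe. Revisiting lossless convexification: theoretical guarantees for discrete-time optimal control problems. arXiv:2410.09748.

[13] D. Malyuta, T. P. Reynolds, M. Szmuk, T. Lew, R. Bonalli, M. Pavone, and B. Açıkmeşe. Convex optimization for trajectory generation. *IEEE Control Systems Magazine*, 42(5), 2022. arXiv:2106.09125.

[14] N. Müller and B. Moiske. Solving initial value problems in polynomial time. In *Proc. 22 JAIIO–PANEL*, 1993.

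[15] M. Pătraşcu and R. Williams. On the possibility of faster SAT algorithms. In *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 2010.

[16] H. J. Sussmann. A bang-bang theorem with bounds on the number of switchings. *SIAM Journal on Control and Optimization*, 17(5), 1979.

[17] H. J. Sussmann. Bounds on the number of switchings for trajectories of piecewise analytic vector fields. *Journal of Differential Equations*, 43, 1982.

[18] E. Trélat. Global subanalytic solutions of Hamilton–Jacobi type equations. *Annales de l'Institut Henri Poincaré, Analyse Non Linéaire*, 23:363–387, 2006.

[19] R. Vinter. *Optimal Control*. Birkhäuser, 2000.

[20] Y. Yomdin. Analytic reparametrization of semi-algebraic sets. *Journal of Complexity*, 24(1), 2008.
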